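# Separable Neural Networks in High Dimension: Rank Thresholds, Training Phases, and Anchored Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A separable neural network (SepNN) writes a function of $D$ variables as a sum of $R$ products of univariate networks. For fixed $D$, its neural tangent kernel (NTK) becomes deterministic as the width and the rank $R$ grow. We ask how large $R$ must be relative to $D$, and what an infinitely wide SepNN learns at smaller rank. First, the deterministic NTK appears at $R\approx2.074^D$, whatever the activation. Second, for unit-norm inputs with small coordinates, training has three phases. Above $2.074^D$, the network performs Gaussian kernel regression. Between $1.328^D$ and $2.074^D$, it computes a maximum-entropy interpolant over a Poisson family of exponential features. At exponential ranks below $1.328^D$, it fits every label while its test predictions never move. Third, a rank-one correction of the initial output weights preserves the limiting NTK and restores kernel regression at a rank independent of $D$.

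## 1 INTRODUCTION

Separable neural networks (SepNNs) assign one small network to each input coordinate and combine the outputs through a tensor decomposition. They are used for partial differential equations (Cho et al., 2023), and the same sum-of-products form is used for supervised learning with many features (Kargas & Sidiropoulos, 2021). Luo & Meng (2026) developed their neural tangent kernel (NTK) theory. At infinite width, the NTK is random at fixed rank. At infinite rank, it is deterministic and constant during training.

The model we study is the CP SepNN

$$F(\boldsymbol x)=\frac1B\sum_{r=1}^R\prod_{d=1}^Df_{d,r}(x_d),\tag{1}$$

where $f_{d,r}$ is output $r$ of the network for coordinate $d$. Luo & Meng take $B=\sqrt R$ and treat $D$ as a constant. However, each term of (1) starts as a product of $D$ independent Gaussians, so for large $D$ a few terms can outweigh all the others. This raises three questions. 1) At what rank does the deterministic NTK appear? 2) What function does training produce below that rank? 3) Can the dependence on $D$ be removed? Our answers are as follows.

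- The NTK threshold is $\theta_2^D$, where $\theta_2=e^{2-\gamma}/2=2.074\ldots$ and $\gamma$ is Euler's constant.
- Our main result identifies the trained predictor at every exponential rank except two critical rates. It reveals a second threshold $\theta_1^D$, where $\theta_1=\sqrt{\pi e^{-\gamma}}=1.328\ldots$, below which the labels stop influencing test predictions.
- We give an initialization with the same infinite-rank NTK for which any $R\to\infty$ suffices, however slowly it grows with $D$.

## 2 RANK THRESHOLD OF THE NTK

**Infinite-Width SepNN.** Each factor network is $W^{-1/2}\boldsymbol W_{2,d}\,\sigma(\boldsymbol W_{1,d}u+\boldsymbol b_d)\in\mathbb R^R$, with independent $\mathcal N(0,1)$ parameters. Let $w,b$ be independent standard normals. We assume that $\sigma$ is Lipschitz and nonconstant, scale it so that $\mathbb E\sigma(b)^2=1$, and put $\beta=\mathbb E\dot\sigma(b)^2>0$. At $W=\infty$, the $f_{d,r}$ are independent centered Gaussian processes. Their covariance and tangent kernel are

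$$c(u,v)=\mathbb E\,\sigma(wu+b)\sigma(wv+b),\qquad k(u,v)=c(u,v)+(1+uv)\,\mathbb E\,\dot\sigma(wu+b)\dot\sigma(wv+b).$$

For $B=\sqrt R$, the NTK is (Luo & Meng, 2026, Corollary 1)

$$K_\Theta(\boldsymbol x,\boldsymbol x')=\frac1R\sum_{r=1}^R\sum_{d=1}^Dk(x_d,x_d')\prod_{d'\ne d}f_{d',r}(x_{d'})f_{d',r}(x'_{d'}).$$

Its mean $K_\infty$ is the deterministic kernel of their Theorem 2.

**Threshold.** For $g\sim\mathcal N(0,1)$ and $s>-1$, define

$$\Lambda(s)=\log\mathbb E|g|^s=\log\frac{2^{s/2}\,\Gamma(\frac{s+1}2)}{\sqrt\pi},\qquad I(s)=s\Lambda'(s)-\Lambda(s),\qquad\theta_s=e^{I(s)}.$$

On $[0,\infty)$, $\theta_s$ increases from $1$ to $\infty$. Its values at $1$ and $2$ are the constants above. Throughout, $R=R(D)$ and limits are taken as $D\to\infty$.

**Theorem 1** (Rank threshold). *Let $\boldsymbol x,\boldsymbol x'\in\mathbb R^D$ be any sequences of inputs. If $\liminf R^{1/D}>\theta_2$, then*

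$$\frac{K_\Theta(\boldsymbol x,\boldsymbol x')-K_\infty(\boldsymbol x,\boldsymbol x')}{\sqrt{K_\infty(\boldsymbol x,\boldsymbol x)K_\infty(\boldsymbol x',\boldsymbol x')}}\to0\quad\text{in probability.}$$

*If $\limsup R^{1/D}<\theta_2$, then $K_\Theta(\boldsymbol x,\boldsymbol x)/K_\infty(\boldsymbol x,\boldsymbol x)\to0$ in probability.*

The proof, in Appendix A.1, uses the fractional-moment method of Kahane & Peyrière (1976).

**Related Work.** Guo & Draper (2021) and Wesel & Batselier (2024) obtained Gaussian process limits of tensor networks at large rank, the latter with convergence rates. For (1), a third-moment bound gives a Gaussian output when $R\gg(8/\pi)^D$, and a variance bound gives a deterministic NTK when $R\gg3^D$. Neither bound is sharp.

At a single input, (1) is a signed random energy model (Derrida, 1981). The passage of such sums from Gaussian to stable laws is known (Ben Arous et al., 2005; Cranston & Molchanov, 2005; Kabluchko, 2011), and Theorem 1 is an instance of that mechanism. The new phenomena below concern the dependence between inputs and the effect of training.

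## 3 TRAINING PHASES AND THE LEARNED FUNCTION

**Training Configuration.** We fix $n$ training inputs, $m-n$ test inputs, and labels $\boldsymbol y\in\mathbb R^n$.

**Assumption 1.** *The inputs $\boldsymbol x_1,\dots,\boldsymbol x_m\in\mathbb R^D$ are unit vectors with $\max_{i,d}|x_{i,d}|\to0$. Moreover, $\langle\boldsymbol x_i,\boldsymbol x_j\rangle\to\langle\boldsymbol z_i,\boldsymbol z_j\rangle$ for distinct unit vectors $\boldsymbol z_1,\dots,\boldsymbol z_m\in\mathbb R^m$. The first $n$ inputs are used for training.*

Any fixed set of distinct unit vectors, randomly rotated into $\mathbb R^D$, is an example. At infinite width each factor network keeps its tangent kernel (Jacot et al., 2018), so gradient flow on the square loss reads

$$\partial_tf_{d,r}(u)=-\frac\eta B\sum_{j=1}^nk(u,x_{j,d})\,\big(F(\boldsymbol x_j)-y_j\big)\prod_{d'\ne d}f_{d',r}(x_{j,d'}).\tag{2}$$

We take (2) as the definition of infinite-width training. Write $\boldsymbol F(t)\in\mathbb R^m$ for the predictions, and $\boldsymbol K(t)$ for the $m\times m$ matrix of the kernel $\eta RB^{-2}K_{\Theta(t)}$. A subscript $X$ restricts to the training inputs. The residual is $\boldsymbol\rho=\boldsymbol F_X-\boldsymbol y$, and $\dot{\boldsymbol F}=-\boldsymbol K_{\cdot X}\boldsymbol\rho$.

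Suppose $R^{1/D}\to\theta_s$ with $s>0$. We choose $B$ so that the initial output has a nondegenerate limit, which determines $B$ up to a constant factor. Define $\chi$ by $c(u,u)=1+\chi u^2+O(u^4)$. For large $D$, define $s_D>0$ by

$$Re^{-DI(s_D)}=s\sqrt{2\pi D\Lambda''(s)},\tag{3}$$

so that $s_D\to s$. Set

$$B=\begin{cases}e^{\chi/2}\sqrt R,&s>2,\\ e^{\chi/2+D\Lambda'(s_D)},&s<2,\end{cases}\qquad\eta=\begin{cases}\dfrac{\min(s,2)-1}{(1+\beta)D},&s>1,\\ D^{-2/(1+s_D)},&s<1.\end{cases}$$

The learning rate $\eta$ only sets the unit of time.

**Theorem 2** (Three phases of training). *Let Assumption 1 hold and $R^{1/D}\to\theta_s$, with $s\in(0,\infty)\setminus\{1,2\}$. With probability tending to one, the flow converges and $\boldsymbol F_X(\infty)=\boldsymbol y$. In addition, the following hold.*

*(Kernel) Let $s>2$ and $H_{ij}=\exp(-\beta\|\boldsymbol z_i-\boldsymbol z_j\|^2/2)$. Then $\boldsymbol F(0)\xrightarrow{\rm d}\mathcal N(0,\boldsymbol H)$, $\sup_t\|\boldsymbol K(t)-\boldsymbol H\|\to0$ in probability, and*

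$$\boldsymbol F(\infty)=\boldsymbol F(0)+\boldsymbol H_{\cdot X}\boldsymbol H_{XX}^{-1}\big(\boldsymbol y-\boldsymbol F_X(0)\big)+o_{\mathbb P}(1).$$

*(Entropy) Let $1<s<2$ and $\nu^2=\beta/(s-1)$. Take independent uniform signs $\varepsilon_j$, vectors $\boldsymbol\omega_j\sim\mathcal N(0,\boldsymbol I_m)$, and a unit-rate Poisson process $\Gamma_1<\Gamma_2<\cdots$. Define $\boldsymbol\phi_j\in\mathbb R^m$ by*

$$\phi_{j,i}=\varepsilon_j\Gamma_j^{-1/s}\exp\big(\nu\langle\boldsymbol\omega_j,\boldsymbol z_i\rangle-s\nu^2/2\big).$$

*Almost surely, the problem*

$$\min_{\mu_j>0}\ \sum_j(\mu_j-1-\log\mu_j)\quad\text{subject to}\quad\sum_j\mu_j\boldsymbol\phi_{j,X}=\boldsymbol y\tag{4}$$

*has a unique solution. It has the form $\mu_j=(1-\langle\boldsymbol\lambda,\boldsymbol\phi_{j,X}\rangle)^{-1}$ with $\boldsymbol\lambda\in\mathbb R^n$, and*

$$\big(\boldsymbol F(0),\boldsymbol F(\infty),\boldsymbol K(0),\boldsymbol K(\infty)\big)\xrightarrow{\rm d}\Big(\sum_j\boldsymbol\phi_j,\ \sum_j\mu_j\boldsymbol\phi_j,\ \sum_j\boldsymbol\phi_j\boldsymbol\phi_j^\top,\ \sum_j\mu_j^2\boldsymbol\phi_j\boldsymbol\phi_j^\top\Big).$$

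*(Memorization) Let $0<s<1$. Then the coordinates of $\boldsymbol F(0)$ converge jointly in distribution to independent copies of the stable variable $\sum_j\varepsilon_j\Gamma_j^{-1/s}$. For every test input $i>n$,*

$$\sup_{t\ge0}|F_i(t)-F_i(0)|\to0\quad\text{in probability.}$$

The proof is in Appendices A.2–A.5, and the idea is as follows. For $s<2$, the factors of the largest terms behave like Gaussians reweighted by $|g|^s$. Moving the input from $0$ to $\boldsymbol x$ multiplies such a term by roughly $\prod_d(1+x_d\zeta_d/g_d)$, with Gaussian slopes $\zeta_d$. Under the reweighted law, $g^{-2}$ has mean $1/(s-1)$ when $s>1$ and infinite mean otherwise.

In the first case, the product becomes an exponential feature, and training changes only its amplitude. In the second case, the product collapses, so a term that is large at one input is negligible at all the others. Lemma 2 controls the exponentially many small terms throughout training.

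**Remark 1.** *The threshold $\theta_1$ does not show in the output at one input, whose limit is symmetric $s$-stable on both sides. It shows in the feature scale $\nu$, which diverges as $s\downarrow1$. Below it, even a test input at an arbitrarily small fixed distance from a training input is unaffected by training.*

**Remark 2.** *In the entropy phase, test predictions depend on the labels, and the dependence is not affine. Take $n=1$. As $y\to\pm\infty$, $\lambda$ approaches the pole of the index $j_\pm$ that maximizes $\pm\phi_{j,1}$. The limiting prediction at input $i$, divided by $y$, then tends to $\phi_{j_\pm,i}/\phi_{j_\pm,1}$. These two slopes are positive and almost surely different.*

**Subexponential Rank.** Distinct inputs also decouple at the ranks used in practice, at the level of the initial kernel.

**Proposition 1** (Diagonal NTK at small rank). *Let $\log R=o(D)$, which includes fixed $R$. Let $\boldsymbol x,\boldsymbol x'$ be two inputs as in Assumption 1, with $|x_d-x_d'|\ge D^{-2/3}$ for all but $o(D)$ coordinates. Then*

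$$K_\Theta(\boldsymbol x,\boldsymbol x')\big/\sqrt{K_\Theta(\boldsymbol x,\boldsymbol x)K_\Theta(\boldsymbol x',\boldsymbol x')}\to0\quad\text{in probability.}$$

The proof is in Appendix A.6. Randomly rotated inputs satisfy the extra condition.

**Related Work.** Stable limits of wide networks are known for heavy-tailed weights (Der & Lee, 2005), whereas all weights here are Gaussian. The field $\sum_j\boldsymbol\phi_j$ is a sum-stable version of the Brown–Resnick construction (Kabluchko et al., 2009). Products of scalar parameters are known to turn gradient flow into mirror flow (Woodworth et al., 2020; Amid & Warmuth, 2020). Problem (4) is a Burg-entropy projection, whose multipliers take the form familiar from empirical likelihood (Owen, 1990). In the mirror-flow results, the features are given in advance. Theorem 2 determines which features a SepNN generates and at which ranks they exist.

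## 4 ANCHORED INITIALIZATION

**Prior Arts.** In deep networks, NTK fluctuations grow with the ratio of depth to width (Hanin & Nica, 2020). For deep linear networks, orthogonal initialization makes the required width independent of depth (Hu et al., 2020). We adapt that idea, with random signs in the role of orthogonal matrices. The correction is chosen to preserve the covariance of each factor.

**Definition 1** (Anchored initialization). *Let $\boldsymbol\psi_d=\sigma(\boldsymbol b_d)/\sqrt W$, and let $\boldsymbol h_d=\boldsymbol W_{2,d}\boldsymbol\psi_d$ be the output of factor network $d$ at $u=0$. After drawing the Gaussian parameters, set*

$$\boldsymbol W_{2,d}\leftarrow\boldsymbol W_{2,d}+(\operatorname{sign}\boldsymbol h_d-\boldsymbol h_d)\,\boldsymbol\psi_d^\top/\|\boldsymbol\psi_d\|^2.$$

*At infinite width, this leaves $k$ unchanged and replaces each factor $f$ by $f(u)+(\operatorname{sign}f(0)-f(0))\,c(u,0)$.*

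**Theorem 3** (Dimension-free rank). *Under anchored initialization, $\mathbb EK_\Theta=K_\infty$ for all inputs. Let Assumption 1 hold, and take $B,\eta$ as in the kernel phase. Then $\mathbb E\|\boldsymbol K(0)-\mathbb E\boldsymbol K(0)\|^2\le C/R$, with $C$ independent of $D$ and $R$. Moreover, all conclusions of the kernel phase of Theorem 2 hold whenever $R\to\infty$.*

The proof is in Appendix A.3. Table 1 summarizes the results.

Table 1: The infinite-width SepNN as $D\to\infty$.

| Initialization | Rank | Initial output | Trained predictor |
|---|---|---|---|
| Gaussian | $1<\lim R^{1/D}<\theta_1$ | independent stable values | unchanged at test inputs |
| Gaussian | $\theta_1<\lim R^{1/D}<\theta_2$ | correlated stable field | entropy interpolant (4) |
| Gaussian | $\lim R^{1/D}>\theta_2$ | Gaussian field | kernel regression |
| Anchored | any $R\to\infty$ | Gaussian field | kernel regression |

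## 5 CONCLUSIONS AND DISCUSSIONS

Under Gaussian initialization, the infinite-rank theory of SepNNs needs a rank exponential in the dimension. Two other training phases lie below that rank, and their boundaries do not depend on the activation. Anchoring removes the exponential requirement without changing the limiting kernel.

Our results concern infinite width and a fixed number of samples. We have not treated the critical values $s=1,2$, or training from Gaussian initialization at subexponential rank. We have also not treated training with $B=\sqrt R$ below $\theta_2^D$, where the initial output is exponentially small.

## A APPENDIX

Write $g_{d,r}(u)=f_{d,r}(u)/\sqrt{c(u,u)}$ for the standardized Gaussian factors at initialization, and $\hat c$ for their covariance. Constants $C$ do not depend on $D$, and estimates are meant for large $D$. We use the inequality of von Bahr & Esseen (1965): for independent centered $Y_r$ and $1\le p\le2$,

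$$\mathbb E\Big|\sum_rY_r\Big|^p\le2\sum_r\mathbb E|Y_r|^p.\tag{5}$$

### A.1 Proof of Theorem 1

*Proof.* We can write

$$\frac{K_\Theta(\boldsymbol x,\boldsymbol x')}{\sqrt{K_\infty(\boldsymbol x,\boldsymbol x)K_\infty(\boldsymbol x',\boldsymbol x')}}=\sum_da_dZ_d,\qquad Z_d=\frac1R\sum_r\prod_{d'\ne d}g_{d',r}(x_{d'})g_{d',r}(x'_{d'}).$$

The $a_d$ are deterministic, and $\sum_d|a_d|\le1$ by Cauchy–Schwarz. Put $Q_p=R^{1-p}e^{(D-1)\Lambda(2p)}$. Since $\Lambda(2)=0$,

$$\Lambda(2p)=(p-1)I(2)+O((p-1)^2).\tag{6}$$

In the first case, $Q_p\to0$ for $p$ slightly above $1$. By (5), $\mathbb E|Z_d-\mathbb EZ_d|^p\le CQ_p$, and Minkowski's inequality gives the claim.

In the second case, $Q_p$ is exponentially small for $p$ slightly below $1$. With $\boldsymbol x'=\boldsymbol x$, subadditivity of $t\mapsto t^p$ gives $\mathbb E(\sum_da_dZ_d)^p\le DQ_p\to0$. $\square$

### A.2 Auxiliary Lemmas

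**Lemma 1** (A factor near zero). *As $u,v\to0$, we have $c(u,u)=1+\chi u^2+O(u^4)$, $k(u,v)\to1+\beta$, and $1-\hat c(u,v)=(\beta/2+o(1))(u-v)^2$. Moreover,*

$$g(u)=\hat c(u,0)\big(g(0)+u\zeta(u)\big),$$

*where $\zeta$ is a centered Gaussian process independent of $g(0)$, and $\mathbb E\zeta(u)\zeta(v)\to\beta$.*

*Proof.* The function $c(u,u)=\mathbb E\sigma(\sqrt{1+u^2}\,b)^2$ is smooth in $u^2$, as one sees by differentiating the Gaussian density. The curve $u\mapsto\sigma(wu+b)$ in $L^2$ has derivative $w\dot\sigma(wu+b)$. This derivative and $\dot\sigma(wu+b)$ are continuous in $L^2$, because $\dot\sigma$ is bounded and $b$ has a density.

Hence $k$ is continuous, and $g$ is a $C^1$ curve of unit vectors in $L^2$ with $\|g'(0)\|^2=\beta$. The expansion of $\hat c$ follows from $2(1-\hat c(u,v))=\|g(u)-g(v)\|^2$. Finally, $\zeta(u)=(g(u)/\hat c(u,0)-g(0))/u$ is orthogonal to $g(0)$ and tends to $\zeta(0):=g'(0)$. $\square$

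Let $\boldsymbol f_{r,i}=(f_{d,r}(x_{i,d}))_{d\le D}$ and $v(\boldsymbol f)=B^{-1}\prod_df_d$. Write $v_{r,i}$ and $\nabla v_{r,i}$ for $v$ and its gradient at $\boldsymbol f_{r,i}$. Then $\boldsymbol F=\sum_r\boldsymbol v_r$, $\boldsymbol K=\sum_r\boldsymbol K^r$, and

$$\dot{\boldsymbol v}_r=-\boldsymbol K^r_{\cdot X}\boldsymbol\rho,\qquad K^r_{ij}=\eta\sum_dk(x_{i,d},x_{j,d})\,\partial_dv_{r,i}\,\partial_dv_{r,j}.$$

Each $\boldsymbol K^r$ is positive semidefinite. From the initial values, define the envelopes

$$M_{r,i}^2=B^{-2}\prod_d\big(f_{d,r}(x_{i,d})^2+2\eta\big),\qquad M_r=\max_iM_{r,i}.$$

Expanding the product shows that $v_{r,i}^2+\eta\|\nabla v_{r,i}\|^2\le M_{r,i}^2$ at time zero.

**Lemma 2** (Envelopes during training). *Let $V\ge1$ and $\kappa>0$. Suppose that $\|\boldsymbol\rho(0)\|\le V$ and $\boldsymbol K_{XX}(t)\succeq\kappa\boldsymbol I$ for $t<T$. Then, for $t<T$ and with $C=C(V,\kappa,m,\sigma)$:*

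*(a) $\|\boldsymbol\rho(t)\|\le Ve^{-\kappa t}$, and the path of each $\boldsymbol f_{r,i}$ has length at most $C\sqrt\eta$.*

*(b) $|v_{r,i}|+\sqrt\eta\,\|\nabla v_{r,i}\|\le CM_{r,i}$ and $|K^r_{ij}|\le CM_{r,i}M_{r,j}$.*

*(c) $\|\boldsymbol K^r(t)-\boldsymbol K^r(0)\|\le CM_r^3$.*

*Proof.* We have

$$\tfrac d{dt}\|\boldsymbol\rho\|\le-\sqrt\kappa\,(\boldsymbol\rho^\top\boldsymbol K_{XX}\boldsymbol\rho)^{1/2}\le-\kappa\|\boldsymbol\rho\|.$$

Let $\bar k=\max_{[-1,1]^2}|k|$. Cauchy–Schwarz for the kernel $k$, applied to (2), gives $\|\dot{\boldsymbol f}_{r,i}\|^2\le\bar k\eta\,\boldsymbol\rho^\top\boldsymbol K^r_{XX}\boldsymbol\rho$. So the path has length at most $L\sqrt\eta$, where $L=V\sqrt{\bar k/\kappa}$. This proves (a).

Let $\boldsymbol f=\boldsymbol f_{r,i}(0)$, and let $\boldsymbol\delta\in\mathbb C^D$ satisfy $\|\boldsymbol\delta\|\le L\sqrt\eta$. Since $|f_d+\delta_d|^2\le(f_d^2+\eta)(1+|\delta_d|^2/\eta)$,

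$$|v(\boldsymbol f+\boldsymbol\delta)|^2+\eta\|\nabla v(\boldsymbol f+\boldsymbol\delta)\|^2\le\frac{e^{L^2}}{B^2}\Big[\prod_d(f_d^2+\eta)+\eta\sum_d\prod_{d'\ne d}(f_{d'}^2+\eta)\Big]\le e^{L^2}M_{r,i}^2.$$

This proves (b).

The Schwarz lemma on the complex line through $\boldsymbol\delta$ now gives

$$\sqrt\eta\,\|\nabla v(\boldsymbol f+\boldsymbol\delta)-\nabla v(\boldsymbol f)\|\le CM_{r,i}\|\boldsymbol\delta\|/\sqrt\eta.$$

By (b), $\|\dot{\boldsymbol f}_{r,i}\|\le C\sqrt\eta\,M_r\|\boldsymbol\rho\|$, so the actual displacement is at most $C\sqrt\eta\,M_r$. These two bounds and (b) give (c). $\square$

In each phase we choose $\kappa$, let $T$ be the first time at which $\lambda_{\min}(\boldsymbol K_{XX})\le\kappa$, and prove that $T=\infty$. Convergence and interpolation then follow from (a).

**Tilting.** The $a$-tilted Gaussian law has density $|g|^ae^{-\Lambda(a)}$ relative to $\mathcal N(0,1)$. Under it, $\log|g|$ has mean $\Lambda'(a)$, variance $\Lambda''(a)$, and a log-concave density. Independent sums of such variables are again log-concave. Log-concave densities that converge weakly to a continuous density converge uniformly (Cule & Samworth, 2010, Proposition 2).

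Together with Lyapunov's central limit theorem, this gives a *local limit theorem*. The density of the standardized sum converges uniformly to the normal density, uniformly for $a$ in compact subsets of $(-1,\infty)$.

For the rest of this subsection, let $s\in(0,2)\setminus\{1\}$. Put $\boldsymbol x_0=0$ and

$$A_{r,i}=e^{-D\Lambda'(s_D)}\prod_dg_{d,r}(x_{i,d}),\qquad0\le i\le m.$$

For $i\ge1$, Lemma 1 gives $v_{r,i}(0)=(1+o(1))A_{r,i}$, with a deterministic $o(1)$.

Fix one term and one $i$, and abbreviate to $A$ and $g_d$. The *tilt at $\boldsymbol x_i$* is the measure $\tilde{\mathbb P}$ with density $\prod_d|g_d|^{s_D}e^{-\Lambda(s_D)}$. The $D$ factor processes remain independent under it. Put $\mathbb P_\epsilon=\mathbb P(\,\cdot\mid|A|>\epsilon)$. Split $\{1,\dots,D\}$ into three sets $\mathcal D_1,\mathcal D_2,\mathcal D_3$, each of size at least $\lfloor D/3\rfloor$.

**Lemma 3** (Law of a large term). *For each $\epsilon>0$, $R\,\mathbb P(|A|>\epsilon)\to\epsilon^{-s}$. If $U\ge0$ depends only on the factors outside one $\mathcal D_h$, then for every measurable $\varphi\ge0$,*

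$$R\,\mathbb E[\varphi(|A|)U]\le C\,\tilde{\mathbb E}U\int_0^\infty\varphi(a)a^{-s_D-1}\,da.$$

*In particular, $\mathbb E_\epsilon U\le C\,\tilde{\mathbb E}U$.*

*Proof.* By (3), for every $Y\ge0$,

$$R\,\mathbb EY=s\sqrt{2\pi D\Lambda''(s)}\ \tilde{\mathbb E}\big[|A|^{-s_D}Y\big].$$

Under $\tilde{\mathbb P}$, $\log|A|$ is a centered sum. By the local limit theorem, its density multiplied by $\sqrt{2\pi D\Lambda''(s)}$ is bounded and tends pointwise to $1$. Dominated convergence gives the first claim. Given the factors outside $\mathcal D_h$, the density of $\log|A|$ under $\tilde{\mathbb P}$ is at most $C/\sqrt D$. This gives the second claim, and the choice $\varphi=\mathbf 1_{(\epsilon,\infty)}$ gives the third. $\square$

**Lemma 4** (Small terms). *There is $p\in(s,2)$ such that, for $1\le i\le m$ and $0<\epsilon\le1$,*

$$\mathbb E\sum_rM_{r,i}^p\,\mathbf 1\{|A_{r,i}|\le\epsilon\}\le C\epsilon^{p-s_D}.$$

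*Moreover, $\sum_rM_r^2$ is tight.*

*Proof.* Put $U_h=\prod_{d\notin\mathcal D_h}(1+4\eta/g_d^2)^{3/4}$. The smallest of three positive numbers is at most the geometric mean of the other two. Applying this to the products over the three sets gives $M_{r,i}\le2|A|\max_hU_h$.

Since $s<2$, we can choose $p\in(s,2)$ with $3p/2<s+1$. Splitting the integral at $|g|=\sqrt\eta$ gives

$$\tilde{\mathbb E}(1+4\eta/g^2)^{3p/4}-1\le C\int_0^{\sqrt\eta}\Big(\frac\eta{g^2}\Big)^{3p/4}g^{s_D}\,dg+C\eta\int_{\sqrt\eta}^\infty g^{s_D-2}e^{-g^2/2}\,dg.$$

The right side is at most $C(\eta^{(1+s_D)/2}+\eta)\le C/D$. Hence $\tilde{\mathbb E}U_h^p\le C$, and Lemma 3 gives the stated bound.

Because $p<2$, this bound also controls the sum of $M_{r,i}^2$ over terms with $|A_{r,i}|\le1$. For the remaining terms, Lemma 3 shows that their number, their values $|A|$, and their $U_h$ are all tight. $\square$

### A.3 Proof of the Kernel Phase and of Theorem 3

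*Proof.* Take $B,\eta$ as in the kernel phase. Suppose that the initial factors are independent copies of a centered process with covariance $c$, and that

$$\mathbb E\sum_rM_r^{2p}\to0\quad\text{for some }p\in(1,2].\tag{7}$$

By Lemma 1, both $\operatorname{Cov}\boldsymbol F(0)$ and $\mathbb E\boldsymbol K(0)$ tend to $\boldsymbol H$. This matrix is positive definite because the $\boldsymbol z_i$ are distinct. Condition (7) and Lyapunov's theorem give $\boldsymbol F(0)\xrightarrow{\rm d}\mathcal N(0,\boldsymbol H)$. Since $\|\boldsymbol K^r(0)\|\le CM_r^2$, (5) gives $\boldsymbol K(0)\to\boldsymbol H$ in probability.

Next, $\mathbb E\sum_rM_{r,i}^2=e^{-\chi}\prod_d(c(x_{i,d},x_{i,d})+2\eta)\le C$, and $\max_rM_r\to0$ in probability by (7). Hence $\sum_rM_r^3\to0$ in probability. Take $\kappa=\lambda_{\min}(\boldsymbol H_{XX})/2$. Lemma 2(c) shows that $T=\infty$ with probability tending to one, and that $\boldsymbol K(t)\to\boldsymbol H$ uniformly in $t$.

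With $\boldsymbol\lambda=-\int_0^\infty\boldsymbol\rho\,dt$, it follows that $\boldsymbol F(\infty)-\boldsymbol F(0)=\boldsymbol H_{\cdot X}\boldsymbol\lambda+o_{\mathbb P}(1)$. Solving the training coordinates for $\boldsymbol\lambda$ gives the regression formula.

It remains to check the hypotheses. For Gaussian factors, $\mathbb E\sum_rM_r^{2p}\le R^{1-p}e^{D\Lambda(2p)+o(D)}$. When $s>2$, (6) shows that this tends to zero for $p$ slightly above $1$.

An anchored factor equals $\varepsilon\,c(u,0)+h(u)$, where the sign $\varepsilon$ is independent of the Gaussian process $h(u)=f(u)-f(0)c(u,0)$. It is therefore centered with covariance $c$, which gives $\mathbb EK_\Theta=K_\infty$. By Lemma 1, $c(u,0)=1+O(u^2)$ and $\mathbb Eh(u)^2=O(u^2)$. So its second and fourth moments are $1+O(u^2)$, and

$$\mathbb E\sum_rM_{r,i}^4\le\frac CR\prod_d\big(1+Cx_{i,d}^2+C\eta\big)\le\frac CR.$$

This proves the variance bound, and also (7) with $p=2$. $\square$

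### A.4 Proof of the Entropy Phase

*Proof.* **Shape of a Large Term.** Use the tilt at $\boldsymbol x_0=0$. With the notation of Lemma 1, put $\xi_{d,i}=x_{i,d}\zeta_d(x_{i,d})/g_d$. We claim that, in $\mathbb P_\epsilon$-probability,

$$\begin{gathered}\max_d\xi_{d,i}^2\to0,\qquad\max_d\frac1{Dg_d^2}\to0,\qquad\frac1D\sum_dg_d^{-2}\to\frac1{s-1},\\ \sum_d\xi_{d,i}^2\to\nu^2,\qquad\sum_d\mathbb E[\xi_{d,i}\xi_{d,j}\mid g_d]\to\nu^2\langle\boldsymbol z_i,\boldsymbol z_j\rangle.\end{gathered}\tag{8}$$

We have $\tilde{\mathbb E}g^{-2}=1/(s_D-1)$, and $\tilde{\mathbb E}|g|^{-2q}\le C$ for any fixed $q\in(1,(1+s)/2)$. Every summand in (8) has the form $a_dY_d$. Here the $a_d$ are deterministic with $\sum_d|a_d|\le1$ and $\max_d|a_d|\to0$, and the $Y_d$ are independent with $\tilde{\mathbb E}|Y_d|^q\le C$. Thus $\sum_d\tilde{\mathbb E}|a_dY_d|^q\to0$.

By this bound and (5), the maximum and the centered sum over each $\mathcal D_h$ tend to zero in $L^q(\tilde{\mathbb P})$. Lemma 3 transfers these limits to $\mathbb P_\epsilon$. Combining the three sets proves (8).

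Given all the $g_d$, which determine $A_{r,0}$, the vector $(\sum_d\xi_{d,i})_i$ is centered Gaussian. Its covariance is the last sum in (8). Also,

$$\frac{A_{r,i}}{A_{r,0}}=\prod_d\hat c(x_{i,d},0)(1+\xi_{d,i})=\exp\Big(-\frac\beta2+\sum_d\xi_{d,i}-\frac{\nu^2}2+o(1)\Big).$$

Since $\beta+\nu^2=s\nu^2$, these ratios converge under $\mathbb P_\epsilon$ to

$$L_i=\exp\big(\nu\langle\boldsymbol\omega,\boldsymbol z_i\rangle-s\nu^2/2\big),\qquad\boldsymbol\omega\sim\mathcal N(0,\boldsymbol I_m).$$

They are asymptotically independent of $A_{r,0}$.

**Limit at Initialization.** Order the terms by decreasing $|A_{r,0}|$. Before ordering, the terms are independent and symmetric, and by Lemma 3 the number exceeding $\epsilon$ is asymptotically Poisson with mean $\epsilon^{-s}$. Hence $(\boldsymbol v_r(0))_{r\le J}\xrightarrow{\rm d}(\boldsymbol\phi_j)_{j\le J}$ for every fixed $J$, and (8) holds for each of these $J$ terms.

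We must exclude terms that are large at $\boldsymbol x_i$ but small at $0$. Since $\mathbb EL_i^s=1$, an unordered term satisfies

$$\lim_{\epsilon\downarrow0}\lim_D R\,\mathbb P\big(|A_{r,i}|>\delta,\ |A_{r,0}|>\epsilon\big)=\int_0^\infty\mathbb P(aL_i>\delta)\,sa^{-s-1}da=\delta^{-s}.$$

By Lemma 3, this equals $\lim_DR\,\mathbb P(|A_{r,i}|>\delta)$. So, with probability arbitrarily close to one for large $J$, every term with some $|A_{r,i}|>\delta$ is among the first $J$.

Put $\tau_J=\sum_{r>J}M_r^2$. Lemma 4 now gives

$$\lim_{J\to\infty}\limsup_D\mathbb P(\tau_J>\delta)=0\quad\text{for every }\delta>0.$$

Conditionally on the terms up to their independent signs, $\sum_{r>J}v_{r,i}(0)$ has second moment at most $\tau_J$. Therefore $\boldsymbol F(0)$ converges, jointly with the terms, to $\sum_j\boldsymbol\phi_j$. This series converges almost surely, because $\sum_j\|\boldsymbol\phi_j\|^2<\infty$ and the signs are independent.

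Consider the countable family consisting of $\boldsymbol F(0)$, the $\boldsymbol v_r(0)$, the $\tau_J$, and the quantities in (8) for each $r$. It is tight. Given any subsequence of dimensions, Skorokhod's theorem lets us couple the initializations so that this family converges almost surely along a further subsequence. The limits of the $\tau_J$ then decrease to zero. It suffices to prove the theorem for a fixed outcome of this coupling.

**Training.** The functions $\boldsymbol\omega\mapsto e^{\nu\langle\boldsymbol\omega,\boldsymbol z_i\rangle}$ are linearly independent. So the directions of the $\boldsymbol\phi_{j,X}$ are independent samples from a symmetric law whose support spans $\mathbb R^n$. Almost surely, finitely many of them positively span $\mathbb R^n$. Hence there are $J_0$, $a>0$ and $V\ge1$ such that, for large $D$,

$$\max_{r\le J_0}\langle\boldsymbol v_{r,X}(0),\boldsymbol u\rangle\ge a\|\boldsymbol u\|\ \text{ for all }\boldsymbol u,\qquad\|\boldsymbol\rho(0)\|,\ \max_r\|\boldsymbol v_r(0)\|,\ \tau_0\le V.\tag{9}$$

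Take $\kappa=\frac12a^2(2+V/a)^{-2}$. All estimates below are uniform in $t<T$.

Fix $r$. By (8) and Lemma 2(a), the factor $f_{d,r}(x_{i,d})$ at time $t$ equals $(1+o(1))g_{d,r}(0)$, uniformly in $d$ and $i$. The choice of $\eta$ then gives

$$K^r_{ij}=v_{r,i}v_{r,j}\ \eta\sum_d\frac{k(x_{i,d},x_{j,d})}{f_{d,r}(x_{i,d})f_{d,r}(x_{j,d})}=(1+o(1))\,v_{r,i}v_{r,j}.\tag{10}$$

At $t=0$ this needs only (8), and together with (9) it shows that $T>0$. Define

$$\boldsymbol\lambda(t)=-\int_0^t\boldsymbol\rho,\qquad\mu_r(t)=\exp\Big(-\int_0^t\langle\boldsymbol v_{r,X},\boldsymbol\rho\rangle\Big).$$

By Lemma 2, $C^{-1}\le\mu_r\le C$, with $C$ independent of $r$. By (10),

$$\tfrac d{dt}\log|v_{r,i}|=-\langle\boldsymbol v_{r,X},\boldsymbol\rho\rangle+o(\|\boldsymbol\rho\|).$$

Therefore $v_{r,i}(t)=(1+o(1))\mu_r(t)v_{r,i}(0)$. Substituting this into $\frac d{dt}\mu_r^{-1}=\langle\boldsymbol v_{r,X},\boldsymbol\rho\rangle/\mu_r$ and integrating yields

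$$\mu_r(t)^{-1}=1-\langle\boldsymbol\lambda(t),\boldsymbol v_{r,X}(0)\rangle+o(1).\tag{11}$$

The left side is at least $C^{-1}$, so $\langle\boldsymbol\lambda,\boldsymbol v_{r,X}(0)\rangle\le1$ for $r\le J_0$. By (9), $\|\boldsymbol\lambda\|\le1/a$. Then (11) gives $\mu_r^{-1}\le2+V/a$ for $r\le J_0$, and

$$\boldsymbol K_{XX}(t)\succeq\sum_{r\le J_0}\mu_r^2\,\boldsymbol v_{r,X}(0)\boldsymbol v_{r,X}(0)^\top-o(1)\boldsymbol I\succeq(2\kappa-o(1))\boldsymbol I.$$

By continuity, $T=\infty$.

**Identifying the Limit.** For every fixed $J$, Lemma 2 and (10) give

$$\begin{aligned}\boldsymbol F(\infty)&=\boldsymbol F(0)+\sum_{r\le J}(\mu_r(\infty)-1)\boldsymbol v_r(0)+o(1)+O(\tau_J),\\ \boldsymbol K(t)&=\sum_{r\le J}\mu_r(t)^2\,\boldsymbol v_r(0)\boldsymbol v_r(0)^\top+o(1)+O(\tau_J).\end{aligned}$$

Pass to any subsequence along which the bounded vector $\boldsymbol\lambda(\infty)$ converges to some $\boldsymbol\lambda$. By (11),

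$$\mu_j(\infty)\to\mu_j:=(1-\langle\boldsymbol\lambda,\boldsymbol\phi_{j,X}\rangle)^{-1}\in[C^{-1},C].$$

In particular, $(\mu_j-1)_j\in\ell^2$. Letting $D\to\infty$ and then $J\to\infty$ gives the four limits in the theorem. Since $\boldsymbol F_X(\infty)=\boldsymbol y$, the sequence $(\mu_j)$ is feasible for (4), with finite cost.

Let $h(\mu)=\mu-1-\log\mu$, so that $h'(\mu_j)=\langle\boldsymbol\lambda,\boldsymbol\phi_{j,X}\rangle$. Any other feasible sequence $(\mu_j')$ of finite cost has $(\mu'_j-1)_j\in\ell^2$. Strict convexity gives

$$\sum_jh(\mu'_j)-\sum_jh(\mu_j)>\Big\langle\boldsymbol\lambda,\sum_j(\mu_j'-\mu_j)\boldsymbol\phi_{j,X}\Big\rangle=0.$$

So $(\mu_j)$ is the unique minimizer, and the limits do not depend on the subsequence. $\square$

### A.5 Proof of the Memorization Phase

*Proof.* **No Term Is Large at Two Inputs.** We use a product of Hellinger affinities, as in Kakutani (1948). Fix $i\ne j$ and tilt at $\boldsymbol x_i$. Let $g_d,g_d'$ be the standardized factors of one term at $\boldsymbol x_i,\boldsymbol x_j$, and put $\delta_d=(1-\hat c(x_{i,d},x_{j,d})^2)^{1/2}$.

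Under $\mathbb P$, the event $\{|g_d|\le\delta_d,\ |g_d'|\ge2\delta_d\}$ has probability at least $\delta_d/C$. Hence

$$\tilde{\mathbb E}\Big|\frac{g_d'}{g_d}\Big|^{s_D/2}=1-\frac{\mathbb E\big(|g_d|^{s_D/2}-|g_d'|^{s_D/2}\big)^2}{2e^{\Lambda(s_D)}}\le1-\frac{\delta_d^{1+s_D}}C.$$

By Lemma 1, $\sum_d\delta_d^2$ has a positive limit and $\max_d\delta_d\to0$. Since $s<1$, it follows that $\sum_d\delta_d^{1+s_D}\to\infty$.

The variables $Y_h=\prod_{d\in\mathcal D_h}|g_d'/g_d|^{s_D/2}$ therefore satisfy $\prod_h\tilde{\mathbb E}Y_h\to0$. By Lemma 3, $|A_{r,i}|$ and each $Y_h/\tilde{\mathbb E}Y_h$ are tight under $\mathbb P_\epsilon$. So $A_{r,j}\to0$ under $\mathbb P_\epsilon$, which gives

$$R\,\mathbb P\big(|A_{r,i}|>\epsilon,\ |A_{r,j}|>\epsilon\big)\to0.\tag{12}$$

Consequently, the point processes $\{A_{r,i}:|A_{r,i}|>\epsilon\}$, $1\le i\le m$, converge to independent Poisson processes with intensity $\frac s2|a|^{-s-1}da$ on $|a|>\epsilon$. By symmetry and Lemma 3, the sum of the remaining terms has variance at most $C\epsilon^{2-s_D}$. Letting $\epsilon\downarrow0$ proves the claim about $\boldsymbol F(0)$.

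By (12), with probability tending to one every term has $|A_{r,i}|\le\epsilon$ or $|A_{r,j}|\le\epsilon$. Apply Cauchy–Schwarz and Lemma 4 to these two groups, and let $\epsilon\downarrow0$. This gives

$$\sum_rM_{r,i}M_{r,j}\to0\quad\text{in probability, for }i\ne j.\tag{13}$$

**Each Training Input Has Its Own Terms.** For small $\epsilon$, with probability close to one, each $i\le n$ has a term with $A_{r,i}>\epsilon$ and a term with $A_{r,i}<-\epsilon$. For fixed $L\ge1$, the choice of $\eta$ gives $\tilde{\mathbb P}(|g_d|\le L\sqrt\eta)\ge L/(CD)$. By Lemma 3,

$$\mathbb P_\epsilon\Big(\min_{d\in\mathcal D_1}|g_d|>L\sqrt\eta\Big)\le Ce^{-L/C}.$$

A term with $|A_{r,i}|>\epsilon$ and some $|g_d|\le L\sqrt\eta$ has $K^r_{ii}(0)\ge\epsilon^2/(CL^2)$.

Thus, outside an event of arbitrarily small probability, the following hold with a constant $V\ge1$:

- $\|\boldsymbol\rho(0)\|\le V$ and $\sum_rM_r^2\le V$.
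- The sums in (13) are bounded by a deterministic $o(1)$.
- Each $i\le n$ has a term $r$ with $|v_{r,i}(0)|\ge1/V$, $K^r_{ii}(0)\ge1/V$, and $v_{r,i}(0)\rho_i(0)\le0$.

**Training.** Take $\kappa=1/(2V)$. The last two properties give $T>0$. For $t<T$, Lemma 2(b) and (13) show that all off-diagonal entries of $\boldsymbol K$ are $o(1)$.

Fix $i\le n$ and its term $r$. By symmetry, assume $v_{r,i}(0)>0$ and $\rho_i(0)\le0$. The positive part of $\rho_i$ starts at zero and satisfies $\frac d{dt}\rho_i^+\le-\kappa\rho_i^++o(\|\boldsymbol\rho\|)$ almost everywhere. Hence $\int_0^T\rho_i^+=o(1)$. Also, $M_{r,j}=o(1)$ for $j\ne i$, by (13) and $M_{r,i}\ge1/V$.

Write $f_d=f_{d,r}(x_{i,d})$. As long as no $f_d$ has vanished, $v_{r,i}$ stays positive, and (2) gives

$$\frac d{dt}|f_d|\ge-\bar k\eta\Big(\rho_i^+|\partial_dv_{r,i}|+\sum_{j\le n,\ j\ne i}|\rho_j|\,|\partial_dv_{r,j}|\Big).$$

Let $\ell_d$ be the integral over $[0,T)$ of the absolute value of the right side. Lemma 2 gives $\|\boldsymbol\ell\|=o(\sqrt\eta)$. At time zero, $\eta\sum_df_d^{-2}\le M_{r,i}^2/v_{r,i}^2\le V^3$. So Cauchy–Schwarz gives $\sum_d\ell_d/|f_d(0)|=o(1)$, where $f_d(0)$ denotes the initial value.

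It follows that no $f_d$ vanishes, and that every $|\partial_dv_{r,i}|$ stays above $1-o(1)$ times its initial value. Thus $K_{ii}(t)\ge(1-o(1))/V$ for every $i\le n$. We conclude that $\boldsymbol K_{XX}\succeq(2\kappa-o(1))\boldsymbol I$, so $T=\infty$.

Finally, for a test input $i>n$,

$$\sup_t|F_i(t)-F_i(0)|\le\sum_{j\le n}\int_0^\infty|K_{ij}|\,|\rho_j|\,dt=o(1).\qquad\square$$

### A.6 Proof of Proposition 1

*Proof.* Write $g_{d,r}$ and $g'_{d,r}$ for the standardized factors at $\boldsymbol x$ and $\boldsymbol x'$, and put $G_r=\prod_dg_{d,r}$. Let $\pi$ be the probability distribution on pairs $(d,r)$ proportional to $G_r^2/g_{d,r}^2$, and define $\pi'$ likewise. Let

$$\mathcal S=\{(d,r):|g_{d,r}|\le D^{-3/4}\}.$$

By Lemma 1 and Cauchy–Schwarz, the absolute value of the ratio in the proposition is at most

$$C\sum_{d,r}\sqrt{\pi_{d,r}\pi'_{d,r}}\le C\sqrt{\pi'(\mathcal S)}+C\sqrt{\pi(\mathcal S^c)}.$$

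To bound $\pi'(\mathcal S)$, condition on all the $g'_{d,r}$. If $|x_d-x_d'|\ge D^{-2/3}$, the conditional standard deviation of $g_{d,r}$ is at least $D^{-2/3}/C$. So $(d,r)\in\mathcal S$ has conditional probability at most $CD^{-1/12}$. By exchangeability, each of the other $o(D)$ coordinates has expected $\pi'$-mass $1/D$. Hence $\mathbb E\pi'(\mathcal S)\to0$.

To bound $\pi(\mathcal S^c)$, use Chernoff's bound and $\log R=o(D)$. With probability tending to one, every $r$ satisfies $\log|G_r|=D\Lambda'(a_r)$ for some $|a_r|\le1/20$. Condition on all the $|G_r|$.

Tilting does not change the conditional law of a term given $|G_r|$, and under the $a_r$-tilt we are conditioning $\log|G_r|$ to equal its mean. By the local limit theorem, the conditional law of $(g_{d,r})_{d\in\mathcal D_h}$ therefore has density at most $C$ relative to independent $a_r$-tilted Gaussians. For such a Gaussian,

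$$\mathbb E\big[g^{-2};\,|g|>D^{-3/4}\big]\le CD^{63/80},\qquad\mathbb P\big(|g|\le D^{-0.9}\big)\ge D^{-0.945}/C.$$

The first bound shows that the unnormalized mass of $\mathcal S^c$ has conditional mean at most $CD^{143/80}\sum_rG_r^2$. The second shows that each term has $\sum_dg_{d,r}^{-2}\ge D^{1.8}$ with conditional probability $1-o(1)$, uniformly in $r$. By Markov's inequality, the terms for which this fails carry a vanishing fraction of $\sum_rG_r^2$. So the total unnormalized mass is at least $\frac12D^{1.8}\sum_rG_r^2$ with probability tending to one.

Since $143/80<1.8$, we obtain $\pi(\mathcal S^c)\to0$ in probability. $\square$
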